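# Short Proofs for the Exact Simulation of Fractional Brownian Surfaces

Claude

*Autonomous unpublished manuscript*

Stein's method for simulating fractional Brownian surfaces is exact because certain compactly supported functions are positive definite. This article gives short proofs of his three theorems to that effect, with the functions and parameter ranges unchanged. For the variogram exponent $\alpha$, they cover support radius 2 when $1<\alpha<2$ in three dimensions, and support radius 1 when $0<\alpha\le1$ in three dimensions or $0<\alpha\le3/2$ in two. The first case is settled by a fourth-order differential equation at low frequencies and one estimate at high frequencies. The other two follow together from the monotonicity of a quadratic expression.

**Key Words:** Circulant embedding; Positive definite function; Spectral density.

## 1. INTRODUCTION

A Gaussian random field on $\mathbb R^d$ is a fractional Brownian surface if its mean is constant and its variogram is a multiple of $|\mathbf x-\mathbf y|^\alpha$, where $0<\alpha<2$. Such a field is not stationary, so the circulant embedding method of Dietrich and Newsam (1993) and Wood and Chan (1994) does not apply directly. Stein (2002) overcame this obstacle with isotropic covariance functions that equal $c_0-r^\alpha+c_2r^2$ at distances $r\le1$ and vanish beyond a radius $R$. Compact support allows these covariances to be made periodic and simulated by the fast Fourier transform. Adding an independent random linear function then removes the quadratic term from the variogram on any set of diameter at most 1.

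The hard step is to show that the proposed functions are covariances, which is the content of Stein's Theorems 1–3. His article proves Theorem 2 by following the monotonicity and convexity of a rescaled spectral density through successive half-periods. It describes the proofs of Theorems 1 and 3 as considerably longer and leaves them to an online supplement. The purpose of the present work is to prove all three briefly, using only textbook facts. I have not seen the supplement, so my comparison with it rests on Stein's description. I know of no other earlier proof of Theorem 1, the only one of the three that reaches $\alpha$ near 2.

Other routes to Theorems 2 and 3 are available. Gneiting et al. (2006) developed Stein's embedding for further models in the plane, and Gneiting (1999, 2001) gave criteria of Pólya type for isotropic covariances. In particular, Theorem 2 follows quickly from the description of scale mixtures of the spherical model in Gneiting (1999). The function in Theorems 2 and 3 is also of the form studied by Buhmann (2001), whose Fourier transform is an integral of a Bessel function. Both theorems are therefore contained in theorem 5.3 of Cho, Chung, and Yun (2018), which rests on Gasper's (1975) expansions in squares of Bessel functions. The required positivity can also be obtained by comparing successive arches of a Bessel function with Sturm's theorem (Makai 1952; Cho, Chung, and Park 2023, theorem 5.1).

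For Theorems 2 and 3, I use the same reduction to a Bessel integral. A single differentiation then replaces both the expansion in squares and the comparison of arches. The expression being differentiated is a classical tool for third-order differential equations (see, e.g., Hanan 1961; Lazer 1966). For Theorem 1, the main idea is to apply a differential operator that removes the terms contributed by the two breakpoints of the covariance function. The accompanying estimate starts from the familiar fact that a positive decreasing function has a nonnegative sine transform (Pólya 1918).

Section 2 states the theorems and explains the method. The Appendix contains the complete proofs.

## 2. THEORETICAL RESULTS

Write $K\in\mathcal D_d$ if $K$ is continuous on $[0,\infty)$ and the matrix with entries $K(|\mathbf x_i-\mathbf x_j|)$ is positive semidefinite for every finite collection of points $\mathbf x_i\in\mathbb R^d$. Restriction to a plane shows that $\mathcal D_3\subset\mathcal D_2$. The following theorems are those of Stein (2002), with his numbering.

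The embedding with $R=2$ uses

$$
V_\alpha(r)=\begin{cases}
1-\frac16\alpha-\frac16\alpha^2-r^\alpha+\frac1{18}\alpha(5+2\alpha)r^2, & 0\le r\le1;\\[2pt]
\frac1{18}\alpha(2-\alpha)(2-r)^3/r, & 1<r\le2;\\[2pt]
0, & r>2.
\end{cases}
$$

**Theorem 1.** *If $1<\alpha<2$, then $V_\alpha\in\mathcal D_3$.*

The embedding with $R=1$ uses

$$
F_\alpha(r)=\begin{cases}
1-\frac12\alpha-r^\alpha+\frac12\alpha r^2, & 0\le r\le1;\\[2pt]
0, & r>1.
\end{cases}
$$

**Theorem 2.** *If $0<\alpha\le1$, then $F_\alpha\in\mathcal D_3$.*

**Theorem 3.** *If $0<\alpha\le3/2$, then $F_\alpha\in\mathcal D_2$.*

Apart from a positive factor, the spectral density of $V_\alpha$ at frequency $u$ is a difference $I(u)-T(u)$. Here $I$ is a mixture of the functions $\sin(ur)$ with $0<r<1$, and $T$ is a linear combination of $\sin u$ and $\sin2u$. Direct estimates are delicate for small $u$, because $I$ and $T$ agree through fourth order. This agreement becomes an advantage when we apply $(D^2+1)(D^2+4)$, where $D=d/du$. The operator annihilates $T$ and multiplies each $\sin(ur)$ by a positive number, while the agreement supplies zero initial conditions. The Green's function of the operator is positive on $(0,\pi)$, so $I>T$ there without any estimation. At higher frequencies rough bounds suffice.

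For $F_\alpha$, everything depends on the positivity of $H(u)=\int_0^ut^{1/2}J_\nu(t)\,dt$, where $J_\nu$ is the Bessel function of the first kind of order $\nu=d/2+1$. A quadratic expression in $H$, $H'$ and $H''$ starts at zero and increases, but it would be nonpositive at any zero of $H$. Hence $H$ has no positive zero.

Neither argument subdivides the range of $\alpha$ or uses the zeros or large-argument behavior of Bessel functions. The only numerical comparison is $8\sqrt6/5>\sqrt{125}/3$.

## APPENDIX

Let $K$ be continuous on $[0,\infty)$ with bounded support. The Fourier transform of $K(|\mathbf x|)$ on $\mathbb R^d$, at a frequency of length $u>0$, is

$$
\widehat K(u)=(2\pi)^{d/2}u^{1-d/2}\int_0^\infty K(r)\,r^{d/2}J_{d/2-1}(ur)\,dr. \tag{A.1}
$$

For $d=3$ this equals $4\pi u^{-1}\int_0^\infty rK(r)\sin(ur)\,dr$. The transform is bounded, and if it is nonnegative for all $u>0$, then $K\in\mathcal D_d$ (Yaglom 1987, sec. 22.1).

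### Proof of Theorem 1

*The transform.* Put $\phi(r)=rV_\alpha(r)$ and $\beta=\alpha(2-\alpha)/18$. The limits of $(\phi,\phi',\phi'')$ from either side are $(\beta,-3\beta,6\beta)$ at $r=1$ and $(0,0,0)$ at $r=2$. Also $\phi(0)=\phi''(0)=0$, since $\alpha>1$. The third derivative is integrable, with

$$
-\phi'''(r)=\begin{cases}
\alpha(\alpha^2-1)r^{\alpha-2}-\frac13\alpha(5+2\alpha), & 0<r<1;\\[2pt]
\frac13\alpha(2-\alpha), & 1<r<2.
\end{cases}
$$

Three integrations by parts therefore leave no boundary terms and give

$$
\begin{aligned}
\frac{u^5\widehat V_\alpha(u)}{4\pi\alpha}
&=-\frac u\alpha\int_0^2\phi'''(r)\cos(ur)\,dr\\
&=(\alpha^2-1)\,u\int_0^1r^{\alpha-2}\cos(ur)\,dr-\frac{7+\alpha}3\sin u+\frac{2-\alpha}3\sin2u.
\end{aligned}
$$

Now $u\int_0^1r^{\alpha-2}\cos(ur)\,dr=\sin u+(2-\alpha)\int_0^1r^{\alpha-3}\sin(ur)\,dr$, and $\alpha^2-1-\frac13(7+\alpha)=-(2-\alpha)(\alpha+\frac53)$. Hence

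$$
\widehat V_\alpha(u)=4\pi\alpha(2-\alpha)\,u^{-5}\{I(u)-T(u)\}, \tag{A.2}
$$

where

$$
I(u)=(\alpha^2-1)\int_0^1r^{\alpha-3}\sin(ur)\,dr,\qquad
T(u)=\left(\alpha+\tfrac53\right)\sin u-\tfrac13\sin2u.
$$

We show that $I(u)>T(u)$ for all $u>0$.

*The range $0<u<\pi$.* The function $G=I-T$ is smooth on $\mathbb R$, because the integrability of $r^{\alpha-2}$ permits differentiation under the integral. Since $\widehat V_\alpha$ is bounded, (A.2) gives $G(u)=O(u^5)$, so $G$ and its first three derivatives vanish at 0. Moreover,

$$
(D^2+1)(D^2+4)G(u)=(\alpha^2-1)\int_0^1r^{\alpha-3}(1-r^2)(4-r^2)\sin(ur)\,dr=:S(u),
$$

and $S>0$ on $(0,\pi)$. The function

$$
k(v)=\tfrac13\sin v-\tfrac16\sin2v=\tfrac13(1-\cos v)\sin v
$$

is also positive on $(0,\pi)$. It solves the homogeneous equation with $k(0)=k'(0)=k''(0)=0$ and $k'''(0)=1$. Variation of constants yields

$$
G(u)=\int_0^uk(u-v)S(v)\,dv>0.
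$$

*The range $u\ge\pi$.* Integrate by parts in $I$, taking $(2/u)\sin^2(ur/2)$ as the antiderivative of $\sin(ur)$. The boundary term is zero at $r=0$ and nonnegative at $r=1$. Since $3-\alpha>1$,

$$
I(u)\ge(\alpha^2-1)\,\frac2u\int_0^1r^{\alpha-4}\sin^2(ur/2)\,dr>0. \tag{A.3}
$$

This settles $\pi\le u\le2\pi$, where $T(u)=(\alpha+\frac53-\frac23\cos u)\sin u\le0$.

For $u>2\pi$, put $\tau=2\sqrt6/u<1$. The inequality $\sin x\ge x-x^3/6$ for $x\ge0$ gives $\sin(ur/2)\ge(ur/2)(1-r^2/\tau^2)\ge0$ for $0\le r\le\tau$. Keeping only this part of the integral in (A.3), we obtain

$$
I(u)\ge(\alpha^2-1)\,\frac u2\int_0^\tau r^{\alpha-2}\left(1-\frac{r^2}{\tau^2}\right)^2dr
=\frac{8\sqrt6}{\alpha+3}\,\tau^{\alpha-2}>\frac{8\sqrt6}5>3.9.
$$

On the other hand, the Cauchy–Schwarz inequality gives

$$
T(u)\le\tfrac{11}3|\sin u|+\tfrac23|\cos u|\le\frac{\sqrt{125}}3<3.8. \qquad\square
$$

### Proof of Theorems 2 and 3

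We use three standard facts about $J_\mu$ for $\mu\ge0$ and $t>0$ (Watson 1922, chap. 3):

1. $t^{-\mu}J_\mu(t)$ extends to an entire function that is positive at 0.
2. $\{t^{\mu+1}J_{\mu+1}(t)\}'=t^{\mu+1}J_\mu(t)$.
3. $y=t^{1/2}J_\mu(t)$ satisfies Bessel's equation in the form $y''+\{1-(\mu^2-\frac14)t^{-2}\}y=0$.

Let $d$ be 2 or 3, and put

$$
\nu=\frac d2+1,\qquad \delta=\frac{5-d}2-\alpha,\qquad H(u)=\int_0^ut^{1/2}J_\nu(t)\,dt.
$$

Under the hypothesis of either theorem, $0\le\delta<3/2$.

*The transform.* By fact 2, two integrations by parts give

$$
\begin{aligned}
\int_0^1F_\alpha(r)\,r^{\nu-1}J_{\nu-2}(ur)\,dr
&=\frac\alpha u\int_0^1(r^{\alpha-2}-1)\,r^\nu J_{\nu-1}(ur)\,dr\\
&=\frac{\alpha(2-\alpha)}{u^2}\int_0^1r^{1/2-\delta}J_\nu(ur)\,dr.
\end{aligned}
$$

The boundary terms vanish at $r=1$ and are $O(r^d)$ as $r\downarrow0$. Substitute $t=ur$ and integrate by parts once more, using $H(t)=O(t^{\nu+3/2})$ at 0. By (A.1),

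$$
\frac{u^{d+\alpha}\widehat F_\alpha(u)}{(2\pi)^{d/2}\alpha(2-\alpha)}
=\int_0^ut^{-\delta}H'(t)\,dt
=u^{-\delta}H(u)+\delta\int_0^ut^{-\delta-1}H(t)\,dt. \tag{A.4}
$$

It thus suffices to show that $H>0$ on $(0,\infty)$.

*Positivity of $H$.* By fact 3, $H'''+qH'=0$, where $q(t)=1-(\nu^2-\frac14)t^{-2}$ has $q'>0$. Define

$$
E=2HH''-(H')^2+qH^2.
$$

Then

$$
E'=2H(H'''+qH')+q'H^2=q'H^2.
$$

By fact 1, $H(t)>0$ for small $t>0$, and $E(t)=O(t^{2\nu+1})\to0$ as $t\downarrow0$. Hence $E>0$ throughout $(0,\infty)$. At a positive zero of $H$ we would have $E=-(H')^2\le0$, so there is no such zero, and $H>0$ on $(0,\infty)$. $\square$

## REFERENCES

Buhmann, M. D. (2001), "A New Class of Radial Basis Functions With Compact Support," *Mathematics of Computation*, 70, 307–318.

Cho, Y.-K., Chung, S.-Y., and Park, Y. W. (2023), "Positivity of Oscillatory Integrals and Hankel Transforms," arXiv:2311.04381.

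Cho, Y.-K., Chung, S.-Y., and Yun, H. (2018), "An Extension of Positivity for Integrals of Bessel Functions and Buhmann's Radial Basis Functions," arXiv:1805.11863.

Dietrich, C., and Newsam, G. (1993), "A Fast and Exact Method for Multidimensional Gaussian Stochastic Simulations," *Water Resources Research*, 29, 2861–2869.

Gasper, G. (1975), "Positive Integrals of Bessel Functions," *SIAM Journal on Mathematical Analysis*, 6, 868–881.

Gneiting, T. (1999), "Radial Positive Definite Functions Generated by Euclid's Hat," *Journal of Multivariate Analysis*, 69, 88–119.

——— (2001), "Criteria of Pólya Type for Radial Positive Definite Functions," *Proceedings of the American Mathematical Society*, 129, 2309–2318.

Gneiting, T., Ševčíková, H., Percival, D. B., Schlather, M., and Jiang, Y. (2006), "Fast and Exact Simulation of Large Gaussian Lattice Systems in $\mathbb R^2$: Exploring the Limits," *Journal of Computational and Graphical Statistics*, 15, 483–501.

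Hanan, M. (1961), "Oscillation Criteria for Third-Order Linear Differential Equations," *Pacific Journal of Mathematics*, 11, 919–944.

Lazer, A. C. (1966), "The Behavior of Solutions of the Differential Equation $y'''+p(x)y'+q(x)y=0$," *Pacific Journal of Mathematics*, 17, 435–466.

Makai, E. (1952), "On a Monotonic Property of Certain Sturm–Liouville Functions," *Acta Mathematica Academiae Scientiarum Hungaricae*, 3, 165–172.

Pólya, G. (1918), "Über die Nullstellen gewisser ganzer Funktionen," *Mathematische Zeitschrift*, 2, 352–383.

Stein, M. L. (2002), "Fast and Exact Simulation of Fractional Brownian Surfaces," *Journal of Computational and Graphical Statistics*, 11, 587–599.

Watson, G. N. (1922), *A Treatise on the Theory of Bessel Functions*, Cambridge: Cambridge University Press.

Wood, A. T. A., and Chan, G. (1994), "Simulation of Stationary Gaussian Processes in $[0,1]^d$," *Journal of Computational and Graphical Statistics*, 3, 409–432.

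Yaglom, A. M. (1987), *Correlation Theory of Stationary and Related Random Functions* (vol. I), New York: Springer-Verlag.
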